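\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SPLIT}{\mathit{SPLIT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\unit}{\mathbf{e}}

\begin{document}

\title{Tight Bounds on Digit Splitting for Segment Minimization in
Intensity Modulated Radiation Therapy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the segment minimization problem, a matrix with entries in
$\{0,\dots,h\}$ must be written as a sum of few matrices, each having a
single positive value that occupies one interval in each row. A standard
way to approximate the optimum is to write the entries in base $b$ and to
segment each digit matrix separately. Biedl et al.\ obtained the factors
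$3/2$ and $11/6$ per digit for $b=3$ and $b=4$, and suspected that the
method cannot beat a total factor of about $\ln h$. We show that its limit
is half of that. If the digit matrices are segmented optimally and
$2\le b\le h$, then the worst-case approximation factor lies between
$\frac12\ln h-\frac32\ln b$ and $\frac12\ln h+O(\log_b h)$. One explicit
$h\times h$ matrix gives the lower bound for all bases simultaneously. We
also show that the asymptotic factor per digit equals the harmonic number
$H_{b-1}$ if and only if $b\le5$. In particular, $3/2$ and $11/6$ are best
possible for their bases. The lower bounds are unconditional; they concern
the method, and not the complexity of the problem.
\end{abstract}

\section{Introduction}

In intensity-modulated radiation therapy (IMRT), the dose to be delivered
from one direction is given as an $m\times n$ \emph{intensity matrix} $T$
of non-negative integers. A multileaf collimator delivers it in steps. In
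one step it exposes an interval of cells in each row, and all exposed cells
receive the same dose. The leaves must be repositioned between steps, so
plans with few steps are preferred.

Formally, a \emph{segment} of \emph{value} $v$, or \emph{$v$-segment}, is a
matrix that equals the positive integer $v$ on one (possibly empty)
interval of each row, and is zero elsewhere. A \emph{segmentation} of $T$
is a multiset of segments with sum $T$, and $\OPT(T)$ is the least size of
a segmentation. Throughout, $h$ is an upper bound on the entries of $T$,
and $H_g=1+\frac12+\dots+\frac1g$. Logarithms are not rounded.

Computing $\OPT(T)$ is strongly NP-hard~\cite{baatar} and
APX-hard~\cite{bansal}, but takes polynomial time when $h$ is
fixed~\cite{kalinowski,faster}. This suggests the following approach. Fix
a base $b\ge2$, let $k=\lfloor\log_b h\rfloor$, and write
$T=\sum_{\ell=0}^k b^\ell P_\ell$, where
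$P_\ell=\lfloor T/b^\ell\rfloor\bmod b$ entrywise. A \emph{base-$b$
algorithm} segments each \emph{digit matrix} $P_\ell$, multiplies these
segments by $b^\ell$, and returns all of them. The smallest size it can
achieve is
\[
 \SPLIT_b(T)=\sum_{\ell=0}^k\OPT(P_\ell).
\]

Luan, Saia and Young~\cite{luan} showed that base 2 gives an approximation
factor of about $\log_2h$. Biedl, Durocher, Hoos, Luan, Saia and
Young~\cite{biedl} improved this to about $\frac32\log_3h$ and
$\frac{11}6\log_4h$, and asked what higher bases can achieve. They stated a
conjecture on single rows that would give about $H_{b-1}\log_bh$, which is
close to $\ln h$ for large $b$. Their lower bound is
$(2-\frac2b)\log_bh+\frac1b$, and it leaves open that a growing base gives
a factor $o(\log h)$. At the end of their Section~2.3 they suspect that
some matrix forces a factor of about $\ln h$ on the whole approach, and
report that they could not find one.

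\subsection*{Our Contributions}

We answer this question. Let $R_b(h)$ be the supremum of
$\SPLIT_b(T)/\OPT(T)$ over all non-zero $T$ with entries at most $h$. We
prove that, for an absolute constant $C$ and all $2\le b\le h$,
\[
 \tfrac12\ln h-\tfrac32\ln b\;\le\;R_b(h)\;\le\;\tfrac12\ln h+C\log_bh
\]
(Theorems~\ref{thm:all} and~\ref{thm:upper}). Hence
$R_b(h)=(\frac12+o(1))\ln h$ when both $b$ and $\log_bh$ tend to infinity.
The suspected order of growth is correct, but the constant is $\frac12$
and not $1$.

The lower bound comes from a single matrix that does not depend on $b$, so
trying many bases and keeping the best result does not avoid it. On this
matrix every base $b\le h/2$ loses a factor $\Omega(\log h)$. So do the
algorithms of~\cite{luan,biedl} that first segment the rows and then split
the segment-values in binary.

We also study each fixed base. Following the form of the guarantees
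in~\cite{biedl}, let $c_b$ be the infimum of all $c\ge0$ for which there is
a constant $c'$ such that
\[
 \SPLIT_b(T)\le(c\cdot\OPT(T)+c')\,(1+\log_bh)
\]
for all $h\ge1$ and all $T$ with entries at most $h$. We prove that
\[
 \tfrac12H_{b-1}\le c_b\le\min\{H_{b-1},\ \tfrac12H_{b-1}+6\},
 \qquad\text{and}\qquad c_b=H_{b-1}\iff b\le5
\]
(Theorems~\ref{thm:small}--\ref{thm:threshold}). Thus $c_3=\frac32$ and
$c_4=\frac{11}6$: no better treatment of the digit matrices can improve the
leading constants of the first two algorithms of~\cite{biedl}.

The earlier analyses use the optimum only to bound how often a row changes
value. Our upper bounds also use the values of the optimal segments. Where
only one optimal segment starts or stops, the change in a digit can take at
most four sizes, and these do not depend on the row. Such changes are
cheap to remove. Every other change uses up two ends of optimal segments,
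and this accounts for the factor $\frac12$.

\section{Improved Lower Bounds}\label{sec:lower}

All our bounds on $\SPLIT_b$ use the following form of the counting
argument in~\cite[Lemma~4]{biedl}. The task is to make it apply to almost
all digit matrices of $T$ while $\OPT(T)$ stays small.

\begin{lemma}\label{lem:mass}
Let $0=v_0<v_1<\dots<v_r$. Suppose that for each $i\ge1$, some row of $P$
has at least $N$ entries equal to $v_i$, any two of which are separated by
a zero. Then
\[
 \OPT(P)\ge N\sum_{i=1}^r\frac{v_i-v_{i-1}}{v_i}.
\]
\end{lemma}
\begin{proof}
Fix a segmentation, and let $M_i$ be the total value of its segments of
value at most $v_i$. Only these segments can cover the given entries $v_i$,
and each covers at most one of them. So $M_i\ge Nv_i$. The number of
segments is at least
\[
 \sum_{i=1}^r\frac{M_i-M_{i-1}}{v_i}
 =\sum_{i=1}^{r-1}M_i\Bigl(\frac1{v_i}-\frac1{v_{i+1}}\Bigr)+\frac{M_r}{v_r}.
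\]
The coefficients on the right are positive, so we may replace $M_i$ by
$Nv_i$.
\end{proof}

\subsection{Small bases}

Our first example uses carries. Adding one fixed number to different
backgrounds can change a digit in four different ways.

\begin{theorem}\label{thm:small}
For $2\le b\le5$ we have $c_b\ge H_{b-1}$. For $b\ge5$ we have
$c_b\ge\frac32+\frac{b-4}{b-2}+\frac1{b-1}$.
\end{theorem}
\begin{proof}
Let $k\ge2$ and $N\ge1$. For $b=2$, take one row with $N$ entries $2^k-1$
separated by zeros. Then $\OPT=N$ and $\SPLIT_2=kN$, so $c_2\ge1$.

Let $b\ge3$ and $w=1+b+\dots+b^{k-1}$. For $1\le\ell\le k-1$ and
$q=b^\ell$, we have $\lfloor w/q\rfloor\equiv1\pmod b$ and $w\bmod q\ge1$.
This gives the following digits in position $\ell$.
\[
\begin{array}{c|cccc}
 x & 0 & q-1 & (b-1)q-1 & (b-1)q\\ \hline
 \text{digit of }x & 0 & 0 & b-2 & b-1\\
 \text{digit of }x+w & 1 & 2 & 0 & 0
\end{array}
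\]
For each such $\ell$ and each of these four numbers $x$, give $T$ the row
\[
 (x\quad x+w\quad x\quad x+w\quad\cdots\quad x+w\quad x)
\]
with $2N+1$ columns. All entries are below $b^{k+1}$. One $w$-segment for
each even column and at most one further segment for each row show that
$\OPT(T)\le N+4k$.

Lemma~\ref{lem:mass} applies to each of $P_1,\dots,P_{k-1}$ with the set of
values $\{1,2,b-2,b-1\}$. Let $\beta$ be the resulting sum. Any pair
$c,c'$ admissible in the definition of $c_b$ satisfies
\[
 (k-1)N\beta\le(c(N+4k)+c')(k+2).
\]
Letting $N\to\infty$ and then $k\to\infty$ gives $c\ge\beta$. For $b\le5$
the set of values is $\{1,\dots,b-1\}$, so $\beta=H_{b-1}$. For $b\ge5$ we
get $\beta=1+\frac12+\frac{b-4}{b-2}+\frac1{b-1}$.
\end{proof}

For every $b\ge3$ this exceeds the constant $2-\frac2b$
of~\cite[Theorem~3]{biedl}. It stays below $\frac52$, however, so large
bases need a different example.

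\subsection{All bases at once}

Define the $h\times h$ matrix $A_h$ by $A_h[s,j]=s$ if $j$ is odd and
$j\le s$, and $A_h[s,j]=0$ otherwise. For example,
\[
 A_5=\begin{pmatrix}
 1&0&0&0&0\\ 2&0&0&0&0\\ 3&0&3&0&0\\ 4&0&4&0&0\\ 5&0&5&0&5
 \end{pmatrix}.
\]

\begin{lemma}\label{lem:A}
We have $\OPT(A_h)\le h$. For all integers $q\ge1$ and $b\ge2$ with
$qb\le h$,
\[
 \OPT(\lfloor A_h/q\rfloor\bmod b)\ge\tfrac12(h-qb)H_{b-1}.
\]
\end{lemma}
\begin{proof}
Use one segment of each value $1,\dots,h$. In row $s$, cover column $1$
with the $s$-segment. For $1\le i<s/2$, cover column $2i+1$ with the
$i$-segment and the $(s-i)$-segment. No segment is used twice in a row,
which proves the first claim.

The integers $s$ with $h-qb<s\le h$ take every residue modulo $qb$. So for
each $v\in\{1,\dots,b-1\}$, one of them has
$\lfloor s/q\rfloor\bmod b=v$. Its row has
$\lceil s/2\rceil\ge(h-qb)/2$ non-zero entries, separated by zeros. Apply
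Lemma~\ref{lem:mass} with $v_i=i$.
\end{proof}

\begin{theorem}\label{thm:all}
Let $2\le b\le h$ and $k=\lfloor\log_bh\rfloor$.
\begin{enumerate}
\item The ratio $\SPLIT_b(A_h)/\OPT(A_h)$ is at least
$\frac12H_{b-1}(k-2)$, and at least $\frac12\ln h-\frac32\ln b$. Moreover,
$c_b\ge\frac12H_{b-1}$.
\item If $b\le h/2$, this ratio is also at least $\frac18\ln(h/2)$.
\item Every segmentation of $A_h$ whose values are powers of two has size
at least $\frac12(\lfloor\log_2h\rfloor-3)\cdot\OPT(A_h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Sum Lemma~\ref{lem:A} over $q=1,b,\dots,b^{k-1}$. Since
$b+\dots+b^k\le2h$, we get
\[
 \SPLIT_b(A_h)\ge\tfrac h2H_{b-1}(k-2).
\]
Together with $\OPT(A_h)\le h$, this gives the first bound, and letting
$h\to\infty$ gives the bound on $c_b$. The second bound is trivial if
$k<2$. Otherwise it follows from $H_{b-1}\ge\ln b$ and $k>\log_bh-1$.

(2) There are $\lfloor\log_b(h/2)\rfloor\ge\frac12\log_b(h/2)$ positions
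$\ell$ with $b^{\ell+1}\le h/2$. By Lemma~\ref{lem:A}, each contributes at
least $\frac h4\ln b$ to $\SPLIT_b(A_h)$.

(3) Let $r=\lfloor\log_2h\rfloor$. For $1\le\ell\le r$, let $M_\ell$ be the
total value of the segments of value less than $2^\ell$. Some row
$s>h-2^\ell$ has $s\equiv-1\pmod{2^\ell}$. These segments must contribute
at least $2^\ell-1$ to each non-zero entry of that row, so
$M_\ell\ge(2^\ell-1)(h-2^\ell)/2$. A segment of value $2^j$ contributes at
most $\sum_{\ell>j}2^{j-\ell}=1$ to $\sum_\ell M_\ell/2^\ell$. Hence the
number of segments is at least
\[
 \sum_{\ell=1}^r\frac{M_\ell}{2^\ell}
 \ge\frac h2\sum_{\ell=1}^r\Bigl(1-2^{-\ell}-\frac{2^\ell}h\Bigr)
 \ge\frac h2(r-3).\qedhere
\]
\end{proof}

Part~(3) applies to the algorithm of~\cite[Section~3]{biedl}, whichever
single-row subroutine it uses.

\section{Upper bounds by modifying the digit matrices}\label{sec:upper}

Pad every row with a zero in columns $0$ and $n+1$. Following~\cite{luan},
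a \emph{marker} is a boundary between two adjacent columns at which the row
changes. The two entries are its \emph{heights}, and their absolute
difference is its \emph{jump}. Each segment has a left and a right
\emph{end}. In a row where the segment is non-zero, its ends lie at the two
boundaries of its interval. In other rows they lie nowhere. We use the
following simple facts from~\cite{luan,biedl}.

\begin{observation}\label{obs}
Every row of $T$ has at most $2\cdot\OPT(T)$ markers, and passing to a
digit matrix creates no marker. If, for some numbers $n_v$, every row of a
matrix has a segmentation with at most $n_v$ $v$-segments for all $v$, then
so does the matrix.
\end{observation}

\subsection{Segmenting one row}

We first need a bound in terms of markers alone. Consider a row with
entries in $\{0,\dots,g\}$. The \emph{usage vector} of a segmentation is
$(n_1,\dots,n_g)$, where $n_v$ counts its $v$-segments. Call
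$x\in\mathbb R^g$ a \emph{budget} for the row if some random segmentation
has expected usage vector at most $x$ in every coordinate. The budgets of a
row form a closed convex set, and increasing a coordinate preserves a
budget.

To round a budget we use a theorem of Stromquist and Woodall~\cite{sw}:
\emph{given $r$ non-atomic probability measures on an interval and
$\alpha\in[0,1]$, there is a union of at most $r$ intervals that has
measure $\alpha$ in each of them.}

\begin{lemma}\label{lem:round}
If $x$ is a budget for a row with entries at most $g$, then the row has a
segmentation with at most $x_v+9g^3/v$ $v$-segments for every $v$.
\end{lemma}
\begin{proof}
Let $\calS,\calS'$ be segmentations with usage vectors $(n_v)$ and
$(n'_v)$, and let $\alpha\in[0,1]$. We merge them into a segmentation with
at most $\alpha n_v+(1-\alpha)n'_v+9g^2/v$ $v$-segments for every $v$. This
suffices: by Carath\'eodory's theorem an expected usage vector is a convex
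combination of $g+1$ usage vectors, so $g$ successive merges prove the
lemma.

Identify column $j$ with $[j-1,j]$. Each $v$-segment of $\calS$ spreads one
unit of mass uniformly over its first column; call the resulting measure
$\mu_v$. Define $\mu'_v$ from $\calS'$ in the same way. Normalizing the
non-zero measures and applying the theorem gives a union $U$ of at most
$2g$ disjoint closed intervals that contains the fraction $\alpha$ of each
measure.

Let $J$ be the set of columns contained in $U$. Then $J$ and its complement
consist of at most $4g+1$ runs of columns in total. At most $4g$ columns
outside $J$ meet $U$ in positive length. Restrict $\calS$ to each run of
$J$, and $\calS'$ to each run of the complement. This gives a segmentation
of the row.

In any segmentation, at most $g/v$ $v$-segments cover a given column. So at
most $(4g+1)g/v$ of the new $v$-segments start in the first column of a
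run. Each of the others starts where the segment it came from starts. At
most $\alpha n_v$ $v$-segments of $\calS$ start in $J$, and at most
$(1-\alpha)n'_v+4g\cdot g/v$ $v$-segments of $\calS'$ start outside $J$.
The total error is at most $(8g+1)g/v\le9g^2/v$.
\end{proof}

Let $\eta=(1,\frac12,\dots,\frac1g)$. Given \emph{prices}
$y=(y_1,\dots,y_g)\ge0$, let $\cost_y$ be the least value of
$\sum_vy_vn_v$ over all segmentations of the row. By the separating
hyperplane theorem, $x$ is a budget if and only if $y\cdot x\ge\cost_y$ for
all $y\ge0$. The random partitions in the next proof are those of the
Feller coupling for the cycle lengths of random
permutations~\cite{feller,abt}.

\begin{lemma}\label{lem:feller}
For a row with $\rho$ markers and entries at most $g$, the vector
$\frac\rho2\eta$ is a budget.
\end{lemma}
\begin{proof}
Fix $y\ge0$. Replace each $y_v$ by the least total price of a partition of
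$v$. This does not change $\cost_y$, since a segment can be split by value,
and it increases no price. So we may assume that $y$ is subadditive. Put
$Y_a=\sum_{v\le a}y_v/v$. We must show that $\cost_y\le\frac\rho2Y_g$.

Choose $X\subseteq\{0,\dots,g-1\}$ by including each $i$ independently with
probability $1/(i+1)$. The points of $X$ cut the interval $[0,a]$ into
subintervals, which we call the \emph{pieces of $a$}. The number $0$ has no
pieces. For $1\le v\le a$, the top piece of $a$ has length $v$ with
probability
\[
 \frac1{a-v+1}\prod_{i=a-v+1}^{a-1}\frac i{i+1}=\frac1a.
\]
The other pieces of $a$ are the top pieces of those $j\in X$ with $0<j<a$.
So the expected number of pieces of length $v$ is
$\frac1a+\sum_{j=v}^{a-1}\frac1{j(j+1)}=\frac1v$. If a piece of length $v$
has price $y_v$, the pieces of $a$ therefore have expected total price
$Y_a$. By subadditivity this gives the known inequality $y_a\le Y_a$.

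Use the same set $X$ for all columns. For each interval $Q$, and each
maximal run of columns whose entries have $Q$ as a piece, take a segment on
that run whose value is the length of $Q$. This is a segmentation. The ends
that lie at a marker with heights $a<a'$ correspond to the intervals that
are pieces of exactly one of $a$ and $a'$. No end lies elsewhere.

Only the top piece of $a$ can fail to be a piece of $a'$. It fails exactly
when $a\notin X$, which has probability $a/(a+1)$ and is independent of its
length. So the pieces of $a$ alone have expected price
$\frac1{a+1}\sum_{v\le a}y_v$. The pieces of $a'$ alone have expected price
larger than this by $Y_{a'}-Y_a$. Summing the identity
$(v+1)Y_v-vY_{v-1}=Y_v+y_v$ gives $(a+1)Y_a=\sum_{v\le a}(Y_v+y_v)$. Hence
the segments with an end at this marker have expected total price
\begin{equation}\label{eq:marker}
 Y_{a'}-Y_a+\frac2{a+1}\sum_{v\le a}y_v
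 \;=\;Y_{a'}-\frac1{a+1}\sum_{v\le a}(Y_v-y_v)\;\le\;Y_g.
\end{equation}
Summing over the markers counts each segment twice, so the expected price
of the segmentation is at most $\frac\rho2Y_g$.
\end{proof}

Lemmas~\ref{lem:round} and~\ref{lem:feller} give the single-row bound
proposed in~\cite[Conjecture~1]{biedl}. With Observation~\ref{obs}, every
matrix $P$ with entries at most $g$ and at most $\rho$ markers per row has
\begin{equation}\label{eq:harmonic}
 \OPT(P)\le H_g\,(\rho/2+9g^3).
\end{equation}
For a digit matrix of $T$ we may take $\rho=2\cdot\OPT(T)$, so
$c_b\le H_{b-1}$. This is twice the lower bound of Theorem~\ref{thm:all}.
We close the gap next.

\subsection{Large bases}

Fix a non-zero matrix $T$ and a segmentation of it with $K=\OPT(T)$
segments. From now on, ``end'' refers to the $2K$ ends of these segments.
Fix integers $q\ge1$ and $b\ge2$, and let $P=\lfloor T/q\rfloor\bmod b$.

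Consider one row $p_0,\dots,p_{n+1}$ of $P$, and two columns $i<j$ with
$p_i\ne p_j$ between which exactly $r$ ends lie in this row. A single-row
segment of value $|p_i-p_j|$ is then called a \emph{correction of order
$r$}, \emph{charged} to these $r$ ends.

\begin{lemma}\label{lem:flatten}
Let $t\in\{1,2\}$. Each row of $P$ is the sum of corrections of order at
most $t$ and a residual row that has entries in $\{0,\dots,b-1\}$ and at
most $2K/(t+1)$ markers. In each row, every end is charged for at most one
correction of each order.
\end{lemma}
\begin{proof}
We maintain a partition of the columns $0,\dots,n+1$ into intervals, called
blocks. Each block contains one representative column $i$, and the current
row equals $p_i$ on the whole block. Initially every column is a block. A
\emph{gap} is the space between two consecutive representatives, and its
\emph{weight} is the number of ends lying in it.

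While some gap has weight at most $t$, process a gap of least weight as
follows. Name its representatives $i$ and $j$ so that $p_i\ge p_j$. If
$p_i>p_j$, subtract a correction of value $p_i-p_j$ from the block of $i$.
Then unite the two blocks, with representative $j$. The row stays
non-negative, so no correction covers column $0$ or $n+1$. If $i$ was the
first or last representative, the processed gap disappears. Otherwise it
is united with a neighboring gap.

A gap of weight $0$ produces no correction, because $T$ has equal entries
at its two representatives. Such gaps are processed first, and once they
are gone all weights stay positive. From then on, the ends in a processed
gap either leave all gaps for good or move to a gap of strictly larger
weight. So no end is charged twice for the same order.

When the process stops, every gap has weight at least $t+1$. Hence there
are at most $2K/(t+1)$ gaps, and at most that many markers.
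\end{proof}

Different rows need different corrections. We now show that one small
supply of values serves all of them. The halving step in the proof is the
standard method for writing range sums with two precomputed
terms~\cite{yao,alon}.

\begin{lemma}\label{lem:stock}
The corrections of order $1$ from Lemma~\ref{lem:flatten}, taken over all
rows, sum to a matrix that has a segmentation of size at most $6K$. For the
corrections of order $2$, size $40K\lceil\log_2(40K)\rceil$ suffices.
\end{lemma}
\begin{proof}
By Observation~\ref{obs}, it suffices to give a multiset of non-negative
integers of the stated size, called the \emph{stock}, such that in each row
the values of the corrections are sums of disjoint parts of the stock.
Zeros in the stock are ignored.

For an end $e$ of a segment of value $w$, put
$d_e=\lfloor w/q\rfloor\bmod b$. Adding $w$ to an integer $x$ increases
$\lfloor x/q\rfloor$ by $\lfloor w/q\rfloor$ or by $\lfloor w/q\rfloor+1$.
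So the value $u\in\{1,\dots,b-1\}$ of a correction charged to $e$ alone is
congruent to $\pm d_e$ or $\pm(d_e+1)$ modulo $b$. That is,
\begin{equation}\label{eq:four}
 u\in\{d_e,\ d_e+1,\ b-1-d_e,\ b-d_e\}.
\end{equation}
Give each end its own three stock values $d_e$, $b-1-d_e$ and $1$. Each
number in~\eqref{eq:four} is a sum of some of them, and each end is charged
at most once per row. This proves the first claim.

A correction charged to two ends $e,f$ has a value
$u\equiv\pm d_e\pm d_f+\gamma\pmod b$ with $|\gamma|\le2$. For each end
$e$, let $W_e$ be the set of integers in $[0,2b)$ that are congruent to
$\pm d_e+\gamma$ for some $|\gamma|\le2$. Then $|W_e|\le20$. Choose
$x'\in[0,b)$ with $x'\equiv\mp d_f$, with the sign that cancels the term
$\pm d_f$, and put $x=x'+u$. Then $u=x-x'$, $x\in W_e$ and $x'\in W_f$.

List the elements of all sets $W_e$ in sorted order, keeping separate
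copies for different ends. The list has at most $40K$ items and does not
depend on the row. In any one row, the values of the corrections of order
$2$ are the differences of disjoint pairs of items.

Split the list into a lower and an upper half, as evenly as possible, and
let $\lambda$ be the last item of the lower half. Give every item $x$ the
stock value $|x-\lambda|$, and recurse on both halves until they are single
items. Each item receives at most $\lceil\log_2(40K)\rceil$ values. Two
items $x>x'$ are separated at some step, and at that step
$x-x'=|x-\lambda|+|x'-\lambda|$. Disjoint pairs use disjoint parts of the
stock.
\end{proof}

\begin{lemma}\label{lem:digit}
There is an absolute constant $C_0$ such that, for all $T$, $q$ and $b$ as
above,
\begin{align}
 \OPT(P)&\le(\tfrac12H_{b-1}+6)K+9b^3H_{b-1},\label{eq:asym}\\
 \OPT(P)&\le(\tfrac12\ln b+C_0)K.\label{eq:unif}
\end{align}
\end{lemma}
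\begin{proof}
Apply Lemmas~\ref{lem:flatten} and~\ref{lem:stock} with $t=1$. They give
$\OPT(P)\le6K+\OPT(P')$, where $P'$ has entries below $b$ and at most $K$
markers per row. Applying~\eqref{eq:harmonic} to $P'$
proves~\eqref{eq:asym}. For~\eqref{eq:unif} we distinguish two cases,
without trying to optimize constants.

Suppose that $K>b^{1/4000}$. Put $L=16000$ and
$g=\lceil b^{1/L}\rceil-1$. Then $1\le g<b^{1/L}<K^{1/4}$ and
$(g+1)^L\ge b$. Split $P'$ in base $g+1$ into $L$ digit matrices.
By~\eqref{eq:harmonic}, each has a segmentation of size at most
\[
 H_g\Bigl(\frac K2+9g^3\Bigr)\le(1+\ln g)\frac K2+9g^4
 \le\Bigl(\frac{\ln b}{2L}+10\Bigr)K.
\]
So $\OPT(P)\le(\frac12\ln b+10L+6)K$.

Suppose that $K\le b^{1/4000}$. This time apply the two lemmas with $t=2$.
The residual matrix has at most $2K/3$ markers per row. Split it into
$\lceil\log_2b\rceil$ binary digit matrices. Each has at most $K/3$ runs of
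ones per row, and hence needs at most $K/3$ segments. Therefore
\[
 \frac{\OPT(P)}K\le6+40(\log_2K+7)+\frac{\log_2b+1}3
 \le\Bigl(\frac1{100}+\frac13\Bigr)\log_2b+287.
\]
Since $\frac1{100}+\frac13<0.344<\frac12\ln2$, this is at most
$\frac12\ln b+287$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $b\ge2$ we have $c_b\le\frac12H_{b-1}+6$. There is an absolute
constant $C$ such that $R_b(h)\le\frac12\ln h+C\log_bh$ for all
$2\le b\le h$.
\end{theorem}
\begin{proof}
The first claim follows by summing~\eqref{eq:asym} over the digits. For
the second, apply~\eqref{eq:unif} to $P_0,\dots,P_{k-1}$. The last digit
matrix equals $\lfloor T/b^k\rfloor\bmod b'$ with
$b'=\lfloor h/b^k\rfloor+1\le2h/b^k$, so~\eqref{eq:unif} applies to it with
$b'$ in place of $b$. Summing gives $R_b(h)\le\frac12\ln(2h)+C_0(k+1)$. As
$1\le k\le\log_bh$, we may take $C=2C_0+1$.
\end{proof}

For fixed $b$, the digit matrices can be segmented optimally in polynomial
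time~\cite{kalinowski,faster}. So for every $\varepsilon>0$, a sufficiently
large fixed base gives a polynomial-time algorithm with approximation
factor $\max\{1,(\frac12+\varepsilon)\ln h\}$. For comparison,
$\frac{11}6\log_4h\approx1.32\ln h$. The degree of the polynomial depends
on $\varepsilon$, and we do not propose this algorithm for practical use.

\subsection{When is the harmonic bound exact?}

Theorem~\ref{thm:upper} gives $c_b<H_{b-1}$ only for very large $b$. We now
prove this for every $b\ge6$. The reason is that from $b=6$ on, the four
numbers in~\eqref{eq:four} cannot include both $3$ and $b-1$. In this
subsection $g=b-1\ge5$.

We refine the islands of~\cite[Section~2.2]{biedl}. Write a padded row as a
sequence, replacing each run of equal entries by one entry. A
\emph{primitive island} with $p\ge2$ markers is a sequence
$(0,a_1,\dots,a_{p-1},0)$ whose interior entries lie in $\{1,\dots,g\}$,
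and in which any two equal interior entries have a smaller entry between
them. The least interior entry occurs only once, and the same holds
recursively on both sides of it. So $p\le2^g$, and there are finitely many
primitive islands.

Every row is a sum of primitive islands that partition its markers and
preserve their jumps. Indeed, in a non-zero row choose a shortest stretch
that begins and ends with the same entry $a$ and has only larger entries in
between. Its part above height $a$ is a primitive island. Subtracting this
island removes its markers and leaves the others unchanged, and we repeat.
The sum of budgets for the islands is a budget for the row.

\begin{lemma}\label{lem:interior}
Let $I$ be a primitive island with $p\ge3$ markers and with an entry that
is at least $3$. Then $\frac p2\eta$ is an interior point of the set of
budgets of $I$.
\end{lemma}
\begin{proof}
The function $\frac p2\,y\cdot\eta-\cost_y$ is continuous on the simplex of
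prices with sum $1$, and it is non-negative by Lemma~\ref{lem:feller}. If
it has no zero there, it has a positive minimum, and the claim follows. So
suppose that $\cost_y=\frac p2\,y\cdot\eta$ for some non-zero $y\ge0$.

The first step in the proof of Lemma~\ref{lem:feller} cannot then lower any
price, so $y$ is subadditive. Hence $y_1>0$, and we scale so that $y_1=1$.
Moreover, equality holds in~\eqref{eq:marker} at every marker, and every
possible outcome of the random segmentation has price $\cost_y$.

Suppose that a marker has heights $a,a'$ with $1\le a\le a'-2$. The outcome
$X=\{0,\dots,g-1\}\setminus\{a\}$ has positive probability. In it,
$[a-1,a]$ is a piece of $a$ but not of $a'$, and $[a+1,a+2]$ is a piece of
$a'$ but not of $a$. So two $1$-segments meet at the marker from opposite
sides. Joining them lowers the price, which is impossible.

Thus consecutive interior entries differ by $1$. As $I$ is primitive, its
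interior does not contain a pattern $a,a+1,a$. So its largest entry $s\ge3$
is the first or last interior entry, and by symmetry $I$ begins with
$0,s,s-1$. Equality in~\eqref{eq:marker} at the marker with heights $s-1$
and $s$ forces $y_2=Y_2=1+y_2/2$. Therefore $Y_2=2$ and $Y_g\ge2+y_s/s$.

We can lower the entry $s$ to $s-1$ with a $1$-segment, or to $0$ with an
$s$-segment. Either choice leaves $p-1$ markers, so by
Lemma~\ref{lem:feller},
\[
 \cost_y\le\min\{1,y_s\}+\tfrac{p-1}2Y_g.
\]
If $y_s>0$, then $1<Y_g/2$. If $y_s=0$, then $y_s<Y_g/2$. In both cases
$\cost_y<\frac p2Y_g$, a contradiction.
\end{proof}

Let $\unit_v$ be the $v$th unit vector, and put $z_3=3\unit_4-4\unit_3$ and
$z_g=-\unit_g$. The coordinates of each of these two vectors sum to $-1$.

\begin{lemma}\label{lem:shift}
There is an $\varepsilon>0$, depending only on $g$, with the following
property. Let $\tau\in\{3,g\}$. If a row with entries at most $g$ has at
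most $2K$ markers, and at most $3K/2$ of them have jump $\tau$, then
$K(\eta+\varepsilon z_\tau)$ is a budget for it.
\end{lemma}
\begin{proof}
Let $I\ne(0,\tau,0)$ be a primitive island with $p$ markers. We claim that
$\frac p2(\eta+\delta z_\tau)$ is a budget for $I$ for all sufficiently
small $\delta>0$. We always take $\delta$ so small that
$\eta+\delta z_\tau\ge0$. There are three cases.
\begin{enumerate}
\item All entries of $I$ are below $\tau$. Apply Lemma~\ref{lem:feller}
with $\tau-1$ in place of $g$, and note that $z_\tau$ vanishes on the first
$\tau-1$ coordinates.
\item Some entry is at least $\tau$, and $p\ge3$. Apply
Lemma~\ref{lem:interior}.
\item $I=(0,a,0)$ with $a>\tau$. Then $\tau=3$ and $a\ge4$. The random
segmentation of Lemma~\ref{lem:feller} produces every partition of $a$ with
positive probability. Change the probabilities of the partitions
$(4,1,\dots,1)$, $(3,1,\dots,1)$ and $(1,\dots,1)$ by $3\delta$, $-4\delta$
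and $\delta$, respectively. Since $3(a-4)-4(a-3)+a=0$, the expected usage
vector changes by exactly $\delta z_3$.
\end{enumerate}
There are finitely many primitive islands, so one $\delta$ works for all of
them and for both values of $\tau$.

Decompose the given row into primitive islands. The islands $(0,\tau,0)$
account for $\sigma\le3K/2$ markers, and the others for at most
$2K-\sigma$. Hence
\[
 \tfrac\sigma2\eta+(K-\tfrac\sigma2)(\eta+\delta z_\tau)
 =K\eta+(K-\tfrac\sigma2)\,\delta z_\tau
\]
is a budget. So is $K\eta$, by Lemma~\ref{lem:feller}. Since
$K-\sigma/2\ge K/4$, convexity gives the result with
$\varepsilon=\delta/4$.
\end{proof}

\begin{theorem}\label{thm:threshold}
We have $c_b=H_{b-1}$ for $2\le b\le5$, and $c_b<H_{b-1}$ for all $b\ge6$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:small}
and~\eqref{eq:harmonic}.

Let $b\ge6$, let $P$ be a digit matrix of $T$, and fix a segmentation of
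$T$ with $K=\OPT(T)$ segments. Each segment determines a set
$\{d,d+1,b-1-d,b-d\}$ as in~\eqref{eq:four}. If this set contains $b-1$,
then $d\in\{0,1,b-2,b-1\}$. The set then lies in $\{0,1,2,b-2,b-1,b\}$ and
does not contain $3$. So for some $\tau\in\{3,b-1\}$, there are $G\ge K/2$
segments whose set does not contain $\tau$. Call them \emph{good}. The
choice of $\tau$ does not depend on the row.

Consider a marker of $P$ with jump $\tau$. At least one end lies there, and
if there is only one, then by~\eqref{eq:four} its segment is not good. So
the marker holds an end of a segment that is not good, or two ends of good
segments. Each row therefore has at most $2(K-G)+G\le3K/2$ such markers.

By Lemma~\ref{lem:shift}, $K(\eta+\varepsilon z_\tau)$ is a budget for
every row of $P$. Lemma~\ref{lem:round} and Observation~\ref{obs} give
\[
 \OPT(P)\le(H_{b-1}-\varepsilon)K+9b^3H_{b-1}.
\]
Summing over the digits shows that $c_b\le H_{b-1}-\varepsilon$.
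\end{proof}

\section{Conclusion}

We determined how far segment minimization can be approximated by
segmenting digit matrices separately. For $b=2,3,4,5$ the asymptotic factor
per digit is exactly $1$, $\frac32$, $\frac{11}6$ and $\frac{25}{12}$. The
harmonic pattern ends there, and for large $b$ the factor per digit is
$\frac12\ln b+O(1)$. Among the bases $b=h^{o(1)}$, the best worst-case
factor is $(\frac12+o(1))\ln h$, even if the base is chosen after seeing
the matrix.

The exact value of $c_b$ is open for $b\ge6$; our results give
$\frac{11}5\le c_6<\frac{137}{60}$. Does $c_b-\frac12\ln b$ converge? Can a
base-$b$ algorithm come close to the factor $\frac12\ln h$ with a running
time comparable to the $O(mn\log h)$ of the algorithms for $b\le4$?

\begin{thebibliography}{99}

\bibitem{alon} N.~Alon and B.~Schieber. Optimal preprocessing for answering
on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.

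\bibitem{abt} R.~Arratia, A.~D. Barbour and S.~Tavar\'e. Poisson process
approximations for the Ewens sampling formula. \emph{Annals of Applied
Probability} 2 (1992), 519--535.

\bibitem{baatar} D.~Baatar, H.~W. Hamacher, M.~Ehrgott and G.~J. Woeginger.
Decomposition of integer matrices and multileaf collimator sequencing.
\emph{Discrete Applied Mathematics} 152 (2005), 6--34.

\bibitem{bansal} N.~Bansal, D.~Coppersmith and B.~Schieber. Minimizing
setup and beam-on times in radiation therapy. In \emph{Proc.\
APPROX-RANDOM}, 2006.

\bibitem{faster} T.~Biedl, S.~Durocher, C.~Engelbeen, S.~Fiorini and
M.~Young. Faster optimal algorithms for segment minimization with small
maximal value. \emph{Discrete Applied Mathematics} 161 (2013), 317--329.

\bibitem{biedl} T.~Biedl, S.~Durocher, H.~H. Hoos, S.~Luan, J.~Saia and
M.~Young. Improved approximation algorithms for segment minimization in
intensity modulated radiation therapy. arXiv:0905.4930, 2009. Section and
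statement numbers refer to this preprint. See also, by the same authors, A
note on improving the performance of approximation algorithms for radiation
therapy, \emph{Information Processing Letters} 111 (2011), 326--333.

\bibitem{feller} W.~Feller. The fundamental limit theorems in probability.
\emph{Bulletin of the American Mathematical Society} 51 (1945), 800--832.

\bibitem{kalinowski} T.~Kalinowski. The complexity of minimizing the number
of shape matrices subject to minimal beam-on time in multileaf collimator
field decomposition with bounded fluence. \emph{Discrete Applied
Mathematics} 157 (2009), 2089--2104.

\bibitem{luan} S.~Luan, J.~Saia and M.~Young. Approximation algorithms for
minimizing segments in radiation therapy. \emph{Information Processing
Letters} 101 (2007), 239--244.

\bibitem{sw} W.~Stromquist and D.~R. Woodall. Sets on which several
measures agree. \emph{Journal of Mathematical Analysis and Applications}
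108 (1985), 241--248.

\bibitem{yao} A.~C. Yao. Space-time tradeoff for answering range queries.
In \emph{Proc.\ 14th ACM Symposium on Theory of Computing}, 1982, 128--136.

\end{thebibliography}

\end{document}
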